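# Optimal Regret and a Capacity Threshold for Caching with Delayed Hits

Claude

*Autonomous unpublished manuscript*

## Abstract

Under delayed hits, a request for an item that is already being fetched waits for the rest of that fetch. For adversarial requests, Jiang, Ma, Li and Wang proved $O(\sqrt{KZ^3T\log N})$ static regret and a $T^{2/3}B^{1/3}$ switching rate. Here $K$ is the capacity, $Z$ the fetch latency, $N$ the number of items, $T$ the horizon, and $B$ the number of comparator switches. Both bounds concern a surrogate shadow loss. We study the physical latency, for which we show that their algorithm has linear regret at every capacity once $Z\ge10$. For $K\ge4Z$, we give a polynomial-time policy with physical regret $O(\sqrt{K(B+1)Z^3T})$ simultaneously for all $B$, and we prove a matching lower bound. The capacity condition is necessary up to a constant factor: if $Z\ge4K+6$, every online policy has physical regret $\Omega(ZT)$. The optimal rate holds at every capacity for the shadow loss, and also for physical latency if items may be discarded between fetch completions.

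## 1 Introduction

In a high-throughput cache, many requests arrive during a single backend fetch. Those for the item being fetched are *delayed hits* [2], and they wait until the fetch ends. The latency of a request therefore depends on when earlier fetches began, as well as on the cache contents.

Most theory for this model concerns competitive ratios [3, 4, 5]. Jiang et al. [1] introduced regret benchmarks based on a *shadow* process, which charges each request the latency it would have if its item were never cached. Their main adversarial theorem [1, Theorem 5] bounds the shadow static regret of their policy LA-FTPL by $O(\sqrt{KZ^3T\log N})$, under a tracking condition. They also prove an $\Omega(Z\sqrt T)$ lower bound for $K=\Theta(Z\sqrt T)$, and a switching bound with leading term $(BKZ^4T^2\log N)^{1/3}$. These bounds do not match, and they do not control the time that requests really wait. We therefore ask:

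> *When can a delayed-hit cache achieve sublinear regret in physical latency, and at what optimal rate?*

There are three obstacles. First, an eviction can shift all later fetches of an item relative to its shadow fetches, so one mistake can be paid for until the horizon. Second, evictions occur only at fetch completions, and the adversary can make every completion a bad time to evict a given item. Third, keeping that item means giving up another, which the adversary may then request in bursts.

Our policy never makes an eviction that could shift a fetch. When this forces it to keep an unwanted item, it gives up a random wanted item instead. Hits on the unwanted item pay for the resulting misses, provided that $K\ge4Z$. The paper makes three contributions.

- **A capacity threshold.** Every policy has linear physical regret when $Z\ge4K+6$ (Theorem 1). LA-FTPL has linear physical regret even for large caches (Proposition 1).
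- **A reduction from physical latency to shadow loss.** For $K\ge4Z$, any online sequence of target caches can be implemented with expected latency at most its shadow loss plus $7Z^2$ per insertion (Theorem 2). No extra capacity or prefetching is used.
- **Minimax rates.** For $K\ge4Z$, the optimal physical regret is $\Theta(\min\{ZT,\sqrt{K(B+1)Z^3T}\})$. The same rate is optimal for shadow regret at every capacity (Theorems 3 and 4).

## 2 Delayed-Hit Caching Model

We use the model of [1], whose dynamics are also formalized in [4]. A cache of capacity $K$ serves requests $r_1,\dots,r_T\in[N]$, where $N>K$. An oblivious adversary fixes the requests. Write $C_B=Z(Z+1)/2$.

**Physical dynamics.** A fetch started in slot $s$ completes at the beginning of slot $s+Z$. Before seeing the next request, the policy either bypasses the fetched item or admits it, evicting one item if the cache is full. Let $\mathcal C_t$ be the cache when $r_t$ arrives. The latency $\ell_t$ is $0$ if $r_t\in\mathcal C_t$. It is $s+Z-t$ if a fetch of $r_t$ started at some $s\in(t-Z,t)$. Otherwise the request starts a fetch and $\ell_t=Z$. The *physical loss* is $L=\sum_t\ell_t$.

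In the *standard model*, the cache changes at no other time. In the model *with discards*, the policy may also drop cached items at the beginning of any slot. Our upper bounds hold for every initial cache $\mathcal C_0$ of size at most $K$. Our lower bounds hold even if the policy chooses $\mathcal C_0$.

**Static and switching comparators.** A request for item $i$ in slot $s$ opens the *shadow window* $[s,s+Z)$ of $i$, unless it lies in an earlier window of $i$. We say that this window *ends* at $s+Z$. A request for $i$ in slot $t$ of the window has shadow cost $g_t=s+Z-t$. The cost of a window is the total shadow cost of its requests. The *shadow loss* of a cache sequence is
$$\widetilde L(S_{1:T})=\sum_{t=1}^T g_t\,\mathbf 1\{r_t\notin S_t\}.$$
For a constant sequence, this is the physical loss of the fixed cache.

Let $\mathcal S_B$ be the set of sequences with $|S_t|\le K$ that change in at most $B$ slots. The physical and shadow regrets are
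$$\mathrm{Reg}_B=L-\min_{\mathcal S_B}\widetilde L,\qquad \widetilde{\mathrm{Reg}}_B=\widetilde L(\mathcal C_{1:T})-\min_{\mathcal S_B}\widetilde L .$$
The first is defined in [1, Eqs. (4)–(5)], and the second is bounded in [1, Section 4]. Static regret is the case $B=0$.

### 2.1 Why Shadow Guarantees Are Insufficient

For small caches, no policy has sublinear physical regret.

**Theorem 1 (Linear regret below the threshold).** *There is a universal $c>0$ with the following property. Let $Z\ge4K+6$, $N\ge2K$ and $T\ge Z$. For every randomized online policy in the standard model, some request sequence gives*
$$\mathbb E[\mathrm{Reg}_0]\ge cZT .$$

Appendix C.1 contains the proof. Items are requested in runs that repeat every $Z$ slots. A fetch started by the last request of a run is cheap, because the next run arrives just before it completes. A fetch started by the first request is expensive. Once an item has been cached, no eviction can restore its cheap schedule.

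LA-FTPL scores item $i$ by its cumulative shadow cost plus $\eta\gamma_i$, where $\gamma_i\sim\mathrm{Exp}(1)$ and $\eta=\Theta(\sqrt T)$. It starts with a full cache. A fetched item replaces the lowest-scoring cached item if its own score is higher.

**Proposition 1 (Linear physical regret of LA-FTPL).** *Fix $K\ge1$, $Z\ge10$ and $N>K$. For all large $T$, some request sequence gives LA-FTPL expected physical static regret $\Omega(ZT/K)$.*

Appendix C.2 contains the proof.

**Remark 1 (Physical versus shadow regret).** Neither statement contradicts [1, Theorem 5]. They show that a physical guarantee requires both a different eviction rule and a condition on $K/Z$.

## 3 Tracking a Target Cache

We separate learning from implementation. At the beginning of slot $t$, a learner announces a *target* $Y_t\subseteq[N]$ of size $K$. A tracker then operates the physical cache.

### 3.1 Locks, Holes and Surplus Items

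We represent empty cache positions by dummy items that are never requested, and set $Y_0=\mathcal C_0$. The target makes
$$M=\sum_{t=1}^T|Y_t\setminus Y_{t-1}|$$
insertions. A *hole* is an uncached target item. A *surplus item* is a cached item outside the target. There are always equally many of each.

An item is *locked* at slot $t$ if one of its shadow windows opened in $(t-Z,t)$. At most $Z-1$ items are locked at once. If only unlocked items are removed, physical and shadow losses agree (Lemma 2 in Appendix D).

### 3.2 Sync-Track

**Algorithm 1: Sync-Track, slot $t$**

1. Receive $Y_t$.
2. If the fetch of a hole $p$ completes, let $w\le Z^2$ be the total latency of the requests it served. Toss a coin with heads probability $w/Z^2$.
   - On tails, bypass $p$.
   - On heads, if some surplus item is unlocked, replace it by $p$, preferring a dummy. Call this a *repair*.
   - On heads, if all surplus items are locked, replace a uniformly random unlocked cached item by $p$. Call this a *relocation*.
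3. Bypass any other completed fetch, and serve $r_t$.

We consider three settings. The last two use simpler versions of the tracker.

- **(a) Physical loss, standard model, $K\ge4Z$.** Run Algorithm 1.
- **(b) Physical loss, discards allowed, any $K$.** After receiving $Y_t$, discard every unlocked surplus item. Admit a fetched hole if the cache has an empty position, and bypass in all other cases.
- **(c) Shadow loss, standard model, any $K$.** Admit every fetched hole in place of a surplus item, preferring a dummy. Bypass all other fetched items.

### 3.3 Tracking Guarantee

**Theorem 2 (Tracking).** *Fix any request sequence and any target sequence. In each of settings (a)–(c), the expected loss of the tracker is at most*
$$\widetilde L(Y_{1:T})+7Z^2M .$$

Appendix D contains the proof.

**Remark 2 (Origin of the threshold).** In setting (a), a hole may persist for the whole horizon, so its cost cannot be charged to one fetch window. However, a surplus item that keeps blocking repairs saves at least $Z$ per window, or about one per locked slot. A random cached item is worth $O(Z/K)$ per slot. The first quantity covers the second when $K$ is a large enough multiple of $Z$.

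## 4 Adversarial Arrivals

### 4.1 Target Learning and Sync-OGD

By Theorem 2, it suffices to learn targets with small shadow loss and few insertions. We combine standard tools: projected gradient steps [6, 8], aggregation over step sizes [9, 10], and online rounding [11].

Let $\mathcal X=\{x\in[0,1]^N:\sum_ix_i=K\}$, $d(x,y)=\frac12\|x-y\|_1$ and $\Lambda=\sqrt{KZ^3T}$. Assume $KZ\le T$, since otherwise every policy satisfies Theorem 4 below. For each integer $j\ge0$ with $\eta_j:=2^jK/\Lambda\le Z^{-2}$, start from any point of $\mathcal X$ and compute
$$x^j_{t+1}=\Pi_{\mathcal X}(x^j_t+\eta_jg_te_{r_t}),\qquad c^j_t=g_t(1-x^j_{t,r_t})+14Z^2d(x^j_t,x^j_{t+1}),$$
where $\Pi_{\mathcal X}$ is Euclidean projection. Form the convex combination
$$x_t=\sum_jp^j_tx^j_t,\qquad p^j_t\propto2^{-j}\exp\Big(-\frac1\Lambda\sum_{s<t}c^j_s\Big).$$
Sync-OGD rounds $x_t$ online to a random set $Y_t$, as described in Appendix E.2, and passes $Y_t$ to the tracker. It runs in time polynomial in $N$ and $T$.

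### 4.2 Regret Analysis

Define
$$\Phi_B=\min\Big\{ZT,\ \sqrt{K(B+1)Z^3T}\Big\}.$$

**Theorem 3 (Lower bound).** *Let $N\ge2K$, $T\ge Z$ and $B\ge0$. For every randomized online policy, even with discards, some request sequence gives $\mathbb E[\mathrm{Reg}_B]\ge\Phi_B/32$. The same holds for $\widetilde{\mathrm{Reg}}_B$.*

Appendix E.1 contains the proof, which uses random bursts of length $Z$.

**Theorem 4 (Regret of Sync-OGD).** *Consider any of settings (a)–(c) and any request sequence. Let $S_{1:T}$ be any sequence of $K$-sets, and let $P=\sum_{t\ge2}|S_t\setminus S_{t-1}|$. The expected loss of Sync-OGD is at most*
$$\widetilde L(S_{1:T})+280\sqrt{(K+P)Z^3T}.$$
*In particular, its expected regret is at most $280\,\Phi_B$ for all $B\ge0$ simultaneously.*

Appendix E.2 contains the proof. For $N\ge2K$ and $T\ge Z$, Theorems 1, 3 and 4 give the following minimax rates, with universal constants.

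| Loss | Model | Capacity | Minimax regret |
|---|---|---|---|
| Physical | standard | $K\ge4Z$ | $\Theta(\Phi_B)$ |
| Physical | standard | $K\le(Z-6)/4$ | $\Theta(ZT)$ |
| Physical | with discards | any | $\Theta(\Phi_B)$ |
| Shadow | standard | any | $\Theta(\Phi_B)$ |

**Remark 3 (Comparison with LA-FTPL).** The last row is the setting of [1, Theorems 4–6]. It removes the factor $\sqrt{\log N}$ from the static bound and assumes no tracking condition. It replaces $T^{2/3}B^{1/3}$ by $\sqrt{BT}$ without knowledge of $B$. It also shows that the factor $\sqrt{KZ^3}$ is necessary.

**Remark 4 (Stochastic arrivals).** Theorem 2 applies to other learners. Let $Y_t$ consist of the $K$ items with the largest shadow costs before slot $t$, with fixed tie-breaking. Suppose that $\Gamma=\sum_{t\ge1}\Pr(Y_t\ne S^\star)$ is finite for some set $S^\star$. This follows from the positive gaps and the concentration inequality used in [1, Section 3]. The target changes at most $2\Gamma$ times in expectation. Each change inserts one item and, by the be-the-leader inequality [14, Lemma 3.1], adds at most $Z$ to the target's regret. So the expected static regret in settings (a)–(c) is at most $7Z^2K+16Z^2\Gamma$, independently of $T$. The logarithmic lower bound of [1, Theorem 2] is argued under bandit observations, whereas here every request is observed.

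## 5 Conclusion

The ratio of capacity to fetch latency determines whether physical latency can be learned. When $K\ge4Z$, keeping physical fetches aligned with shadow windows gives the optimal static and switching rates. When $Z\ge4K+6$, admissions can be irreversible and regret is linear. Allowing discards removes this obstruction.

## A Table of Notation

| Symbol | Description |
|---|---|
| $N,K,Z,T$ | Number of items, capacity, fetch latency, horizon |
| $\ell_t$, $L$ | Physical cost of request $t$; total physical loss |
| $g_t$, $\widetilde L$ | Shadow cost of request $t$; total shadow loss |
| $\mathcal C_t,Y_t,S_t$ | Physical, target and comparator caches |
| $M,P$ | Insertions by the target and by the comparator |
| $B$ | Number of comparator switches |
| $F,R$ | Numbers of repairs and relocations |

## B Related Work

**Caching with delayed hits.** The shadow process and both benchmarks come from [1], as does the idea of charging one fetch to each target change, which suffices in setting (c). Manohar and Williams [3] showed that one extra hit can increase total latency. Their example is a single request followed by a burst at the end of its window. Theorem 1 makes this effect permanent and denies the policy any eviction time that would undo it. They also simulate a modified delayed-hit model using $Z$ extra cache positions. Theorem 2 simulates the shadow model with none.

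**Regret-based caching.** Without delays, gradient methods attain $O(\sqrt{KT})$ regret [6], and uniform requests over $2K$ items give a matching lower bound [7]. Theorem 3 applies that construction to bursts. Update costs are studied in [12, 13], and Remark 4 parallels the constant regret of LFU [16].

**Learning with movement costs.** Reducing a problem with state to learning with few switches appears in [15]. Our learner uses the step-size grid of [9] and the movement-aware expert costs of [10]. Its rounding follows [11]. We claim no novelty for these components.

## C Linear Physical Regret

### C.1 Proof of Theorem 1

**Construction.** Put $k=\lceil K/6\rceil$ and $m=\lfloor Z/(K+2k)\rfloor$. Since $3(K+2k)\le4K+5$ and $3\le K+2k\le8k$, we have
$$3\le m\le Z/3,\qquad Z/16\le km\le Z .$$
Use $K+k\le2K$ items: $a_j,b_j$ for $j\le k$, and $d_j$ for $j\le K-k$. Partition the residues modulo $Z$ into cyclic intervals, called *runs*, in the order
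$$\mathsf A_1,\mathsf B_1,\mathsf X_1,\ \dots,\ \mathsf A_k,\mathsf B_k,\mathsf X_k,\ \mathsf D_1,\dots,\mathsf D_{K-k}.$$
Each $\mathsf A_j$ and $\mathsf B_j$ has length $m$. The other $K$ runs have lengths in $[m,m+3]$, which is possible because $Z-m(K+2k)<3K$.

The last residues of $\mathsf A_j$ and $\mathsf B_j$ are the *anchors* of $a_j$ and $b_j$. Place the runs so that the anchor of $a_1$ is residue $1$. Period $q$ consists of slots $(q-1)Z+1,\dots,qZ$.

In period 1, each anchor requests its item, and all other slots request $a_1$. In later periods, $\mathsf A_j,\mathsf B_j,\mathsf D_j$ request $a_j,b_j,d_j$, respectively. Let $T_1=Z\lfloor T/(300Z)\rfloor$, and assume for now that $T_1\ge2Z$. There are two traces, which differ in the runs $\mathsf X_j$ after period 1:

- In trace I, $\mathsf X_j$ always requests $a_j$.
- In trace II, $\mathsf X_j$ requests $a_j$ through slot $T_1$, and $b_j$ afterwards.

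**Shadow costs.** The shadow windows of $a_j$ and $b_j$ open exactly at their anchors. The anchor and the first $m-1$ slots of the next occurrence of its run cost
$$\lambda=Z+m(m-1)/2\le mZ .$$
Call a window opened after period 1 *heavy* if $\mathsf X_j$ also requests its item during the window. The first $m$ slots of $\mathsf X_j$ lie within $2m$ slots after either anchor. Hence a heavy window costs between $\lambda+mZ/3$ and $\lambda+2mZ$. Every other complete window of these items costs $\lambda$, except the first window of $a_1$, which costs at most $Z^2$.

**Where fetches can start.** Fix the policy's random bits. Call $a_j$ or $b_j$ *fresh* at $t$ if it belongs to none of $\mathcal C_1,\dots,\mathcal C_t$. The items $d_j$ are never fresh. While an item is fresh, its fetches are its shadow windows.

**Lemma 1.** *Every fetch starts either (i) at the anchor of a fresh item, or (ii) after period 1, at the first slot of a run.*

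*Proof.* Induct on the starting slot $t$. No fetch completes in period 1, so the cache is constant there. Only the first request for an uncached item can then start a fetch, and this gives (i).

Now let $t>Z$, and suppose that $t$ is not first in its run. Then $r_{t-1}=r_t$. A new fetch requires that this item is evicted at $t$ or that its previous fetch completes at $t$. In both cases a fetch completes at $t$, so one started at $t-Z$. That slot has the same residue, so by induction it is the anchor of an item fresh at $t-Z$. This item is $r_t$. It is uncached while being fetched and is uncached at $t$, so it is still fresh. ∎

A fetch of type (ii) that finishes within the horizon costs at least $\beta=mZ-m(m-1)/2$. Moreover,
$$\beta/2-\lambda=mZ/2-Z-3m(m-1)/4\ \ge\ mZ/60.\tag{1}$$
For $m=3$, the difference is $(Z-9)/2\ge Z/20$, since $Z\ge10$. For $m\ge4$, it is at least $(m-3)Z/4$, since $3m\le Z$.

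**Pricing absent items.** Let $t\in(2Z,T-2Z]$. At least $k$ of the $K+k$ items are absent from $\mathcal C_t$. Give each absent item a price as follows.

- A fresh item is in the fetch started at its latest anchor. Its price is $1/Z$ times the cost of that fetch.
- Any other item has a fetch started in $(t-Z,t]$, or else its next request starts one in $(t,t+Z)$. This fetch has type (ii), since otherwise the item would be fresh at $t$. Its price is $1/(2Z)$ times the cost of that fetch.

A type (i) fetch is used by at most $Z$ slots, and a type (ii) fetch by fewer than $2Z$. So $L$ is at least the sum of all prices. Every price is at least $\lambda/Z$. It is at least $\lambda/Z+m/3$ for a fresh item in a heavy window. By (1), it is at least $\lambda/Z+m/60$ for an item that is not fresh.

**Regret lower bound.** Let $f$ be the number of items $a_j$ that are fresh at $T_1$. This number is the same on both traces. The boundary terms below are $O(Z^2)$ because $k\lambda\le kmZ\le Z^2$.

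On trace I, the fixed cache omitting all $b_j$ loses at most $k\lambda T/Z+O(Z^2)$. The $f$ fresh items are absent and in heavy windows throughout $(2Z,T_1]$. Therefore
$$\mathrm{Reg}_0\ge fmT_1/3-O(Z^2).$$

On trace II, the fixed cache omitting all $a_j$ loses at most $k\lambda T/Z+2kmT_1+O(Z^2)$. After $T_1+Z$, every absent item other than a fresh $a_j$ has price at least $\lambda/Z+m/60$. There are at least $k-f$ such items. Therefore
$$\mathrm{Reg}_0\ge(k-f)m(T-T_1)/60-2kmT_1-O(Z^2).$$

Use trace I if $\mathbb Ef\ge k/2$, and trace II otherwise. Since $T-T_1\ge299T_1$, either case gives
$$\mathbb E[\mathrm{Reg}_0]\ge kmT_1/6-O(Z^2)\ge ZT_1/96-O(Z^2).$$
This is $\Omega(ZT)$ for $T\ge c_0Z$, where $c_0$ is a large universal constant. For $Z\le T<c_0Z$, Theorem 3, proved independently below, gives regret at least $ZT/(32\sqrt{c_0})$. ∎

### C.2 Proof of Proposition 1

For $K=1$, apply Theorem 1. Otherwise let $T'=\lfloor T/(4K)\rfloor$. Split the first $T-T'$ slots into $K-1$ intervals of length at least $4T'$, and request item $i$ throughout interval $i$. Call these $K-1$ items *prefix items*. Condition on the event that $\eta\gamma_i<ZT'$ for all $i$, which has probability $1-o(1)$.

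The first $n$ requests of an interval have shadow cost at least $nZ/2$. After $2T'$ requests, item $i$ therefore outscores all non-prefix items. The cache always contains a non-prefix item, so $i$ is cached within $Z$ further slots and stays cached throughout the prefix. Its score reaches $2ZT'$, whereas non-prefix scores stay below $2ZT'$ until the horizon. Hence the prefix items are never evicted afterwards. For large $T$, no fetch is pending when the prefix ends.

During the last $T'$ slots, the remaining position thus runs a randomized online policy of capacity one on the non-prefix items. Theorem 1 gives a suffix on which its expected regret is at least $cZT'$. Adding the prefix items to that comparator gives a fixed cache with no loss on the prefix. Outside the conditioning event, regret is at least $-ZT$. The expected regret is therefore at least $cZT'-o(T)$. ∎

## D Proof of Theorem 2

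**Lemma 2 (Synchronization).** *Suppose that a policy never removes a locked item. Then its fetches are exactly the shadow windows that open while their item is uncached, and $L=\widetilde L(\mathcal C_{1:T})$.*

*Proof.* We show by induction on $t$ that an item $i\notin\mathcal C_t$ has a fetch started at $s\in(t-Z,t)$ exactly when one of its shadow windows opened at $s$. This is trivial for $t=1$. If $i$ has just been removed, it has no pending fetch and is unlocked, so neither exists. If $i$ was also uncached at $t-1$, the two processes agreed then and followed the same rule. Thus every request for an uncached item has $\ell_t=g_t$. ∎

Lemma 2 applies in settings (a) and (b). In all three settings, the loss to be bounded is therefore
$$\widetilde L(\mathcal C_{1:T})=\widetilde L(Y_{1:T})+H-G,\tag{2}$$
where
$$H=\sum_tg_t\mathbf 1\{r_t\in Y_t\setminus\mathcal C_t\},\qquad G=\sum_tg_t\mathbf 1\{r_t\in\mathcal C_t\setminus Y_t\}.$$
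If $M=0$, there are never any holes, so assume $M\ge1$.

**Step 1: Reduction to attempts.** An *attempt* is a fetch that completes in a slot $t\le T$ with its item in $Y_t$. The *weight* of a fetch is the total shadow cost of the requests it serves, which is at most $Z^2$. Let $W$ be the total weight of all attempts.

Consider a fetch that serves a request for a hole but is not an attempt. If it completes by $T$, its item left the target during the fetch. There are $M$ such departures, and each accounts for at most one fetch. Fetches completing after $T$ serve only requests in the last $Z$ slots, of total cost at most $Z^2$. Hence
$$H\le W+2Z^2M.\tag{3}$$

**Step 2: Pairing holes with surplus items.** Split the target updates into $M$ exchanges, each removing one item and inserting another. In settings (b) and (c), call every admission a repair. Let $F$ and $R$ count repairs and relocations.

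Initially there are no holes. An exchange raises their number by at most one, and a repair lowers it by one. Discards leave it unchanged. So do relocations, since all surplus items are then locked and the evicted item lies in the target. Thus $F\le M$.

For the analysis, maintain a perfect matching between surplus items and holes. After each exchange, repair or relocation, delete every pair in which a member has lost its status, and match the unmatched items. A discard only replaces the surplus member of a pair by a dummy.

Each event leaves at most one hole unmatched, and so creates at most one pair:

- After an exchange, the only candidate is the inserted item if it is uncached, and its former partner otherwise.
- After a repair, the only candidate is the former partner of the evicted item.
- A relocation that admits $p$ and evicts $v$ ends exactly one pair $(a,p)$ and creates $(a,v)$.

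At most $M+F+R$ pairs are created, and exactly $R$ of them end by relocation. Consequently,
$$\text{at most }2M\text{ pairs do not end by relocation.}\tag{4}$$

**Step 3: Settings (b) and (c).** In (c), every attempt is a repair, so $W\le Z^2M$.

In (b), suppose that an attempt of hole $p$ is bypassed at slot $t$. Then its partner is locked, and becomes unlocked by slot $t+Z-1$. If the pair still exists at that time, the partner is replaced by a dummy. The next attempt of $p$ occurs no earlier than $t+Z$. So each pair has at most one bypassed attempt. By (4), $W\le Z^2(F+2M)\le3Z^2M$.

Equations (2) and (3) now prove the theorem in these two settings.

**Step 4: Relocated pairs last long on average.** Consider setting (a). Draw in advance an independent coin for every shadow window, with heads probability equal to its cost divided by $Z^2$. By Lemma 2, we may take these to be the tracker's coins. A coin is read only when its window ends. Whether the window is an attempt is decided before the coin is read, so
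$$\mathbb EW=Z^2\,\mathbb E[F+R].\tag{5}$$

A window opened at $s$ locks its item during $(s,s+Z)$. The windows that end in this interval opened in $[s-Z+1,s-1]$. Their requests cost at most $Z$ in each of these $Z-1$ slots, and at most $Z-1-u$ in slot $s+u$ for $0\le u\le Z-2$. Their total cost is therefore at most
$$\tfrac32Z(Z-1).\tag{6}$$

Suppose that a relocation at slot $t$ creates the pair $(a,v)$. Number the windows of $a$ as $0,1,2,\dots$, starting with the one that locks it at $t$. Let $J_t$ be the least $j$ such that some window of $v$ has a heads coin and ends in a slot of $(t,T]$ at which window $j$ locks $a$. Put $J_t=\infty$ if there is no such $j$.

Condition on the history just before $v$ is drawn. Then $v$ is uniform on at least $K-Z+1\ge3Z$ items. The coins of windows ending after $t$ are independent of this history and of $v$. A union bound and (6) give, for $j\ge1$,
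$$\Pr(J_t<j)\le j\cdot\frac{\frac32Z(Z-1)}{3Z\cdot Z^2}\le\frac{j}{2Z+1}.$$
The conditional expectation of $\min\{J_t,2Z\}$ is thus at least $\sum_{j=1}^{2Z}\big(1-\frac j{2Z+1}\big)=Z$. Summing over slots,
$$Z\,\mathbb ER\le\mathbb E\sum_{t:\ \text{relocation at }t}\min\{J_t,2Z\}.\tag{7}$$

**Step 5: Surplus hits pay for relocations.** Suppose that the pair $(a,v)$, created by a relocation at $t$, ends by a relocation at $t'$. A window of $v$ with a heads coin ends at $t'$, and $a$ is then locked by one of its windows, say window $j$. Hence $J_t\le j$.

Windows $1,\dots,j$ of $a$ open in $(t,t')$, while $a$ is a surplus item. Their opening requests contribute $Zj\ge ZJ_t$ to $G$. Pairs containing the same surplus item have disjoint lifetimes, so no request is counted twice.

By (4), at most $2M$ relocations create a pair that does not end this way. Thus, on every sample path,
$$Z\sum_{t:\ \text{relocation at }t}\min\{J_t,2Z\}\le G+4Z^2M .$$
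With (7), this gives $Z^2\mathbb ER\le\mathbb EG+4Z^2M$. By (3), (5) and $F\le M$, we obtain $\mathbb EH\le\mathbb EG+7Z^2M$. Substituting in (2) completes the proof. ∎

## E Adversarial Arrivals

### E.1 Proof of Theorem 3

Let $n=\lfloor T/Z\rfloor\ge T/(2Z)$. Form $n$ blocks of length $Z$. Each block repeatedly requests one item, drawn independently and uniformly from $[2K]$. These blocks are the shadow windows. Fill any remaining slots with requests for an item in the final comparator cache defined below.

**Online loss.** With probability at least $1/2$, a block's item is uncached at its first slot. The fetch serving that request starts there, or in the preceding block if that block has the same item. Either way, all $Z$ slots of the fetch request this item. Their physical cost is $C_B$. Their shadow cost is also $C_B$, because $g_t$ takes each value $1,\dots,Z$ once on these slots. Each fetch covers only one block start. So both losses are at least $C_Bn/2$ in expectation.

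**Comparator loss.** Split the blocks into $q=\min\{B+1,n\}$ segments, each with at least $n/(2q)$ blocks. Group the items into $K$ pairs. In each segment, cache the more frequent item of every pair.

Consider a segment with $\nu$ blocks, and let $X$ be the difference between the two block counts of a pair. With $\sigma^2=\nu/K$, we have $\mathbb EX^2=\sigma^2$ and $\mathbb EX^4\le\sigma^2+3\sigma^4$. Hölder's inequality gives
$$\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\frac12\min\{\sigma^2,\sigma\}.$$
The expected number of blocks that the comparator misses in this segment is
$$\frac\nu2-\frac K2\,\mathbb E|X|\le\frac\nu2-\frac14\min\{\nu,\sqrt{K\nu}\}.$$

**Regret.** Summing over segments, the expected regret is at least
$$\frac{C_B}8\min\{n,\sqrt{Kqn}\}=\frac{C_B}8\min\{n,\sqrt{K(B+1)n}\}\ge\frac{\Phi_B}{32}.$$
Some fixed request sequence attains at least this average. ∎

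### E.2 Proof of Theorem 4

Every loss is at most $ZT$, so we may assume $(K+P)Z\le T$. Put $\rho=\sqrt{1+P/K}$, and choose $j\ge0$ with $2^j\le\rho<2^{j+1}$. Then $\eta_j\le\rho K/\Lambda\le Z^{-2}$, so this step size is in use.

**Step 1: One step size.** The projection of $y=x^j_t+\eta_jg_te_{r_t}$ has coordinates $\min\{1,\max\{0,y_i-\tau\}\}$ for some $\tau\ge0$. Only coordinate $r_t$ can increase, so $d(x^j_t,x^j_{t+1})\le\eta_jZ$. The same holds for every step size in use, so all expert costs lie in $[0,15Z]$.

Let $u_t$ be the indicator vector of $S_t$. Since projection is nonexpansive,
$$g_t(u_{t,r_t}-x^j_{t,r_t})\le\frac{\|x^j_t-u_t\|_2^2-\|x^j_{t+1}-u_t\|_2^2}{2\eta_j}+\frac{\eta_jZ^2}2 .$$
Also $\|x^j_1-u_1\|_2^2\le2K$, and
$$\|x^j_t-u_t\|_2^2-\|x^j_t-u_{t-1}\|_2^2=2\langle x^j_t,u_{t-1}-u_t\rangle\le2|S_t\setminus S_{t-1}|.$$
Summing and adding the movement costs gives
$$\sum_tc^j_t-\widetilde L(S_{1:T})\le\frac{K+P}{\eta_j}+15\eta_jZ^3T\le17\rho\Lambda.\tag{8}$$

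**Step 2: Aggregation.** Exponential weights with rate $\varepsilon$, prior $p_1$ and costs in $[0,D]$ satisfy [14, Section 2.2]
$$\sum_t\langle p_t,c_t\rangle\le\sum_tc^j_t+\frac{\ln(1/p^j_1)}\varepsilon+\frac{\varepsilon D^2T}8 .$$
Here $\varepsilon=1/\Lambda$, $D=15Z$ and $p_1^j\ge2^{-j-1}$. The last two terms total at most $(j+1)\Lambda+29\Lambda\le30\rho\Lambda$.

In one step, each weight is multiplied by at least $e^{-15Z/\Lambda}$, so $d(p_t,p_{t+1})\le15Z/\Lambda$. The triangle inequality gives
$$d(x_t,x_{t+1})\le\sum_hp^h_t\,d(x^h_t,x^h_{t+1})+15KZ/\Lambda .$$
After multiplication by $14Z^2$, the last term sums to $210\Lambda$. Together with (8),
$$\sum_t\Big[g_t(1-x_{t,r_t})+14Z^2d(x_t,x_{t+1})\Big]\le\widetilde L(S_{1:T})+257\rho\Lambda.\tag{9}$$

**Step 3: Rounding.** Let $Q=NT$. Round each coordinate of $x_t$ up or down to a multiple of $1/Q$, preserving the sum, to obtain $\bar x_t\in\mathcal X$. This adds at most $Z$ to the total loss and at most $1$ to the total movement.

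Maintain a list of $Q$ sets of size $K$ in which item $i$ occurs $Q\bar x_{t,i}$ times. To build the first list, write the items consecutively with these multiplicities and deal them cyclically. Passing to $\bar x_{t+1}$ takes $Q\,d(\bar x_t,\bar x_{t+1})$ moves, each lowering the count of an item $i$ by one and raising that of an item $i'$.

If some set contains $i$ but not $i'$, exchange them there. Otherwise choose sets $U\not\ni i'$ and $V\ni i$. Then $U$ contains neither item and $V$ contains both, so there is some $h\in U\setminus V$. Replace $h$ by $i'$ in $U$, and $i$ by $h$ in $V$. Each move makes at most two insertions.

Draw one uniform list index in advance, and let $Y_t$ be the set at that index. Then $\Pr(i\in Y_t)=\bar x_{t,i}$ and
$$\mathbb EM\le K+2+2\sum_td(x_t,x_{t+1}).$$

**Step 4: Combined bound.** The targets do not depend on the tracker's randomness, so Theorem 2 applies conditionally on them. By (9), the expected loss exceeds $\widetilde L(S_{1:T})$ by at most
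$$257\rho\Lambda+Z+7Z^2(K+2)\le280\rho\Lambda,$$
where we used $Z^2K\le\Lambda$. This is the first claim.

Finally, pad each constant stretch of a comparator in $\mathcal S_B$ to size $K$. Its loss does not increase, and $P\le KB$. Combining the first claim with the trivial bound $ZT$ gives regret at most $280\,\Phi_B$. ∎

## F Limitations and Scope

**Location of the threshold.** We locate the threshold only up to a constant factor. Physical regret in the standard model remains open for $(Z-6)/4<K<4Z$.

**Computation.** Sync-OGD runs in polynomial time but is slower than LA-FTPL. Theorem 2 can also be applied to cheaper learners, including the perturbed-leader targets of [1]. We report no experiments and have not optimized constants.

**Model.** We assume unit-size items, a common latency, a known horizon and an oblivious adversary. Theorem 1 relies on evictions being restricted to fetch completions, as setting (b) shows.
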